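# Hidden Learning and the Evaluation of Untried Policies in Long Panels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study repeated natural experiments in which agents learn how much their effort matters, partly from signals that the econometrician never sees. We show that an infinitely long panel from one policy regime identifies the distribution of the effort that agents would supply under other regimes, together with the information content of their hidden signals. Priors, payoffs, discount factors and signal distributions are unknown and heterogeneous. Identification holds on an explicit interval of regimes for each agent. It holds for all regimes if agents with the same long-run behavior share a response function and a signal distribution. We assume a known, smooth, log-concave assignment rule with one policy parameter, and correctly specified Bayesian agents with smooth priors. Hidden signals are i.i.d. with monotone likelihood ratios and log-concave likelihoods. The effort problem is smooth and concave with an interior, increasing solution, and treatments affect preferences for finitely many periods. The proof uses rare histories, and no finite panel suffices. However, with i.i.d. measurement error, a weighted average of marginal responses is the limit of a simple instrumental variables ratio.

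## 1. Introduction

Natural experiments compare agents who succeeded with similar agents who failed under the same rule. A policy maker usually wants to know what would happen under a different rule. Fudenberg and Levine [7] point out two obstacles that arise when success depends on effort. First, the estimated treatment effect mixes a change in preferences with a learning effect, since success suggests that effort matters. Second, the effect of being punished does not measure the effect of being threatened with punishment. They also note that agents learn from other people. The econometrician rarely knows how much of this learning goes on.

This paper shows that learning can be used to answer the policy maker's question, even when much of it is hidden. An agent whom luck has convinced that some other regime is in force behaves as she would under that regime. The difficulty is that we cannot see which regime she believes in.

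A conjugate example, outside our formal assumptions, shows how serious this is. Let $\theta\in[0,1]$ be the chance of success, and suppose it also raises the return to effort. Each period the agent sees her own result $D_t$ and, privately, those of $n$ other people. Her prior is a Beta distribution with weight $1+n$, centered on the true value $\theta_0$. Her effort is linear in her posterior mean, with slope $(1+n)\beta$. Given her own results, her expected effort is a constant plus

$$\frac{\beta}{t+1}\sum_{\tau\le t}(D_\tau-\theta_0).$$

Every average treatment effect, at every lag, is therefore independent of $n$. Her response to a change of regime is $(1+n)\beta$, which can be arbitrarily large. But the dispersion of her effort does depend on $n$, so the data contain more than the treatment effects do.

Our main result, Theorem 2, recovers the whole nonlinear response function without parametric assumptions on priors, payoffs or signals. It needs the smoothness, monotonicity and independence conditions of Section 2, and an infinite panel. The argument has two steps. Comparing streaks of successes with streaks of failures measures the hidden evidence in units of the agent's own experience. The requirement that likelihood ratios have mean one then determines which belief goes with each level of effort.

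The closest work on dynamic designs is by Ghosh and Wager [8] and Lai and Wager [14], who identify the effects of infinitesimal changes in assignment rules. In [8] the rule affects an agent only through her realized treatments. That restriction fails here, because a new regime also changes her hidden signals. Imai, Nishida and Okamoto [11] identify incentive effects from randomized variation in the regime, and Bonhomme and Denis [3] use data on expectations. We have neither. Bunting, Diegert and Maurel [4] identify learning models in short panels, but there the unknown quantity varies across individuals, whereas ours takes one value. Bergemann, Brooks and Morris [2] allow arbitrary latent information and obtain sets of counterfactual predictions. We restrict the flow of information and obtain point identification.

Several ingredients are borrowed. The idea that a long run of policy shocks resembles a change of regime appears in the discussion of the Lucas [16] critique by Leeper and Zha [15]. The identification of sequential interventions follows Robins [19], and the matching of unobservables by rank follows Matzkin [17]. Links between belief fluctuations and the structure of learning appear in Nemenman [18] and Augenblick and Rabin [1]. Our use of an exponential moment identity is analogous to that of Jarzynski [12].

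Section 2 presents the model and describes optimal effort. Section 3 proves the identification theorem and gives the instrumental variables formula. Section 4 applies the results to threats and enforcement, and Section 5 discusses their limits.

## 2. Theoretical Framework

### *2.1. The Model*

A *regime* is a number $\theta\in\Theta=[\underline\theta,\overline\theta]$ that measures the effectiveness of effort. The status quo $\theta_0$ is interior. In each period $t=1,2,\dots$ an agent chooses effort $e_t$ from a compact interval $\mathcal E$. Conditional on her characteristics and on the past, she succeeds ($D_t=1$) with probability $q(\theta,e_t)$, and otherwise fails ($D_t=0$). Write $q_1=q$, $q_0=1-q$ and $\ell_d=\partial_\theta\log q_d$.

**Assumption. *(Assignment)*** *The function $q$ is smooth on $\Theta\times\mathcal E$, with $0<q<1$, $q_\theta>0$, and $\partial_\theta\ell_d<0$ for $d=0,1$.*

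Thus $\ell_0<0<\ell_1$. The assumption holds for the rule $q=1-F_0+f\theta e$ of [7] when its values lie in $(0,1)$ and effort is bounded away from zero.

At the end of the period the agent observes $D_t$ and a real-valued *hidden signal* $X_t$, and nothing else. Given the regime, $X_t$ is drawn from a density $r(\cdot\mid\theta)$, independently of the past and of $D_t$. She knows $q$ and $r$ but not $\theta$. Let $s(x,\theta)=\partial_\theta\log r(x\mid\theta)$.

**Assumption. *(Information)***

**a.** *The prior has a positive, continuously differentiable density $\pi$ on $\Theta$.*

**b.** *The densities $r(\cdot\mid\theta)$ are positive with respect to a common measure. The function $s$ is twice continuously differentiable in $\theta$, with $s_\theta$ and $s_{\theta\theta}$ bounded and $s_\theta\le0$.*

**c.** *The function $s$ is nondecreasing in $x$.*

This allows normal signals, binomial signals with success probability affine in $\theta$ and inside $(0,1)$, and uninformative signals.

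Treatments may also change preferences. Let $z_t\in\{0,1\}^K$ list the last $K$ treatments, and let $z\oplus d$ be the state that follows $z$ after treatment $d$. The agent has a bounded expected flow payoff $U(e,z,\theta)$ and a discount factor $\delta\in[0,1)$. If she knew $\theta$, she would have a value function $V(z,\theta)$ and would maximize

$$Q(e,z,\theta)=U(e,z,\theta)+\delta\sum_d q_d(\theta,e)V(z\oplus d,\theta).$$

**Assumption. *(Regular Response)*** *The function $Q$ is three times continuously differentiable in $(e,\theta)$, with $Q_{ee}<0$. Its maximizer $h(\theta,z)$ is interior to $\mathcal E$, and $h_\theta>0$.*

We call $h$ the *response function*. It is twice continuously differentiable by the implicit function theorem. Its dependence on $z$ is the preference effect, and its dependence on $\theta$ is the incentive effect. Write $h_d(\theta)=h(\theta,(d,\dots,d))$.

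A *type* consists of $(\pi,r,U,\delta,z_1)$ and a pure strategy that is optimal after every history. A *population* is a distribution on a standard Borel space of types, with all these objects jointly measurable. Agents are independent draws from it. We assume that the bounds on payoffs and derivatives, and the strict inequalities above, hold uniformly within a population. Throughout, $c$ and $C$ denote positive constants that may change from line to line.

### *2.2. Learning and Optimal Effort*

We first record a moment bound. Put $s_0=s(X,\theta_0)$. By Information (b),

$$e^{(\theta-\theta_0)s_0-C}\le\frac{r(X\mid\theta)}{r(X\mid\theta_0)}\le e^{(\theta-\theta_0)s_0}.\tag{1}$$

The ratio has mean one under $\theta_0$. Applying the lower bound at the endpoints of $\Theta$ gives $\mathbb Ee^{\alpha|s_0|}\le C$ for some $\alpha>0$. The upper bound then shows that the ratio, multiplied by any power of $1+|s_0|$, has an integrable envelope on compact subsets of the interior of $\Theta$. So we may differentiate its mean twice under the integral.

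In particular $\mathbb Es_0^2=-\mathbb Es_\theta(X,\theta_0)$, and the function $\bar s(\theta)=\mathbb Es(X,\theta)$ is nonincreasing and vanishes at $\theta_0$. Expectations are under $\theta_0$ unless we say otherwise.

The agent's log likelihood at date $t\ge2$ is

$$L_t(\theta)=\sum_{\tau<t}\big[\log q_{D_\tau}(\theta,e_\tau)+\log r(X_\tau\mid\theta)\big].$$

It satisfies $-Ct\le L_t''\le-ct$ and $|L_t'''|\le Ct$. Let $\hat\theta_t$ be its maximizer on $\Theta$. Strong concavity and the first-order conditions imply that, for $t'>t$ and $\theta\in\Theta$,

$$|\hat\theta_t-\theta|\le\frac{|L_t'(\theta)|}{ct},\qquad |\hat\theta_{t'}-\hat\theta_t|\le\frac{|(L_{t'}-L_t)'(\hat\theta_t)|}{ct}.\tag{2}$$

Let $\mu_t$ be the posterior, with mean $m_t$ and variance $v_t$.

**Theorem 1.** *Under the three assumptions, parts 1–3 hold after every history.*

1. $\int(\theta-\hat\theta_t)^2d\mu_t\le C/t$.
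2. *If $\hat\theta_t$ is interior, then $\mu_t$ has density at most $C\sqrt t\,e^{-ct(\theta-\hat\theta_t)^2}$, and $v_t\ge c/t$.*
3. $|e_t-h(m_t,z_t)|\le C/t$.
4. *Under any interior regime $\theta$, $\mathbb E_\theta|e_t-h(\theta,z_t)|^4=O(t^{-2})$. Hence $e_t-h(\theta,z_t)\to0$ almost surely.*

Part 3 says that uncertainty and the motive to experiment move effort by only $O(1/t)$, even after very unlikely histories. Part 4 says that $h$ describes long-run behavior whether a regime is announced or has to be learned.

*Proof.* Let $w=\theta-\hat\theta_t$. Then $-wL_t'(\theta)\ge ctw^2$, and integration by parts gives

$$ct\int w^2e^{L_t}\le\int e^{L_t}-\big[we^{L_t}\big]_{\underline\theta}^{\overline\theta}\le\int e^{L_t}.$$

Since $\pi$ is bounded above and below, part 1 follows.

If $\hat\theta_t$ is interior, then $-Ctw^2\le L_t(\theta)-L_t(\hat\theta_t)\le-ctw^2$, which gives the density bound. A density bounded by $C\sqrt t$ has variance at least $c/t$. This proves part 2.

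For part 3, drop the date. Define the regret of a plan in regime $\theta$ to be $V(z,\theta)$ minus the plan's value in that regime. The plan that always plays $h(m,\cdot)$ loses at most $C(\theta-m)^2$ in $Q$ each period, so its regret is at most $C(\theta-m)^2$. The optimal plan therefore has posterior expected regret at most $Cv$.

View the continuation of the optimal plan as a fixed map from subsequent treatments and signals to efforts. Let $\rho_d(\theta)\ge0$ be its regret after current treatment $d$, averaged over the current signal. Playing $e'$ now and keeping this continuation yields

$$\int\Big[Q(e',z,\theta)-\delta\sum_dq_d(\theta,e')\rho_d(\theta)\Big]d\mu.\tag{3}$$

The chosen effort $e$ maximizes (3). Since $Q\le V$ and $q_d\ge c$, the regret bound gives $\delta\sum_d\int\rho_d\,d\mu\le Cv$. A Taylor expansion around $m$ now shows that the derivative of (3) at $e$ is $Q_e(e,z,m)+O(v)$. Moving toward $h=h(m,z)$ cannot raise (3), so

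$$c(h-e)^2\le(h-e)Q_e(e,z,m)\le Cv|h-e|.$$

Part 3 follows from $v\le C/t$.

Under an interior regime $\theta$, the process $L_t'(\theta)$ is a martingale. Its increments have bounded fourth moments, by (1) with $\theta$ in place of $\theta_0$. Thus $\mathbb E_\theta L_t'(\theta)^4=O(t^2)$, and part 4 follows from (2) and parts 1 and 3. □

## 3. The Econometrician's Problem

The econometrician knows $q$, $\theta_0$ and $K$. She observes the joint distribution of $(D_t,y_t)_{t\ge1}$ under $\theta_0$, where $y_t=e_t+\epsilon_t$. The error process is stationary, has mean zero and absolutely summable autocovariances, and is independent of everything else. Its distribution is unknown. An object is *identified* if it is the same in any two populations that satisfy the assumptions and generate the same data distribution.

Let $x(p)$, $p\in(0,1)$, be the quantile function of $X$ under $\theta_0$, and put $s^*(p,\theta)=s(x(p),\theta)$. The likelihood ratio of a signal of rank $p$ is

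$$\Lambda(p,\theta)=\exp\int_{\theta_0}^\theta s^*(p,\vartheta)\,d\vartheta .$$

So $s^*$ describes the information in the hidden signal, including its distribution under other regimes.

Next define

$$b_d(\theta)=\ell_d(\theta,h_d(\theta))+\bar s(\theta).$$

This is the average evidence for a higher regime received by an agent who believes in $\theta$ and keeps receiving treatment $d$. Her *reachable interval* $R$ is the largest open interval in $\Theta$ containing $\theta_0$ on which $b_0<0<b_1$. On this interval her own experience can outweigh her hidden signals.

**Theorem 2.** *Suppose the three assumptions hold.*

1. *The joint population distribution of $R$ and of the restrictions of $h$ and $s^*$ to regimes in $R$ is identified.*
2. *Within the class of populations where $(h,r)$ is an unknown measurable function of the status quo behavior $h(\theta_0,\cdot)$, the distribution of $(h,s^*)$ on all of $\Theta$ is identified.*
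3. *The distribution of the marginal incentive effects $h_\theta(\theta_0,\cdot)$ is identified even without Information (c).*

Part 1 puts no further restriction on heterogeneity. Since $|\bar s(\theta)|\le C|\theta-\theta_0|$, the reachable intervals share a neighborhood of $\theta_0$. They cover the interior of $\Theta$ when hidden signals are sufficiently weak. If response functions are known to be real analytic, part 1 determines them everywhere.

Part 2 allows hidden signals of any strength. It covers, for example, agents who have a common signal distribution and differ in their priors and in a cost parameter that shifts effort strictly monotonically.

The function $h(\theta,\cdot)$ determines an irreducible Markov chain for $z_t$ under regime $\theta$. By Theorem 1, it therefore determines the agent's long-run effort and success rate under that regime, whenever the regime is interior.

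The proof occupies Sections 3.1–3.4. Tildes denote objects belonging to a second type or population.

### *3.1. Imposed Treatments*

Suppose we fixed the treatments at some dates, while the agent continued to update as usual. We call these *imposed* treatments. The data reveal what such an experiment would produce.

**Lemma 1.** *The vector $h(\theta_0,\cdot)$ is almost surely a function of the agent's data, and this function depends only on the data distribution. For any deterministic schedule of imposed treatments, the distribution of $(e_t,D_t)_{t\ge1}$ is identified.*

*Proof.* Since $q_d\ge c$, each state $z$ almost surely occurs with positive lower frequency. By Theorem 1 and the assumptions on errors, the average of $y_t$ over the dates $K<t\le T$ with $z_t=z$ converges in probability to $h(\theta_0,z)$. This proves the first claim.

The residuals $y_t-h(\theta_0,z_t)$ equal $\epsilon_t+o(1)$, so their limiting joint distributions identify the error process. Over any finite horizon,

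$$\mathbb E\big[1\{D=d\}e^{i\xi\cdot y}\big]=\mathbb E\big[1\{D=d\}e^{i\xi\cdot e}\big]\;\mathbb Ee^{i\xi\cdot\epsilon}.$$

The last factor is nonzero near $\xi=0$. The first factor on the right is entire, because effort is bounded, so it is determined everywhere. This identifies the distribution of efforts and treatments.

Finally, multiply that distribution by $1\{D_t=d_t\}/q_{d_t}(\theta_0,e_t)$ for each date at which $d_t$ is to be imposed. This replaces the assignment probability at that date by a point mass and leaves the other transition probabilities unchanged. □

### *3.2. What Streaks Reveal*

For large $k$, *window $k$* is the following schedule, starting at date $t_k=k^5$. It begins with a fixed string that visits every state $z$. It continues with $K+k$ successes and then $K+k$ failures. We include in the window the effort chosen just after the last failure.

For each $d$, the last $k$ periods of the streak of $d$'s begin and end in state $(d,\dots,d)$. Given an integer $n$, divide these periods into $\lfloor k/n\rfloor$ blocks of length $n$, discarding any remainder.

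A sequence of realizations of the windows' hidden signals is *typical* if it has two properties as $k\to\infty$.

- The maximum of $|s(X_\tau,\theta_0)|$ in window $k$ is $O(\log k)$.
- For each $n$ and $d$, each rational $\theta\in\Theta$ and each rational $|\lambda|<\alpha/4$, the average over blocks $B$ of $\exp(\lambda\sum_{\tau\in B}s(X_\tau,\theta))$ converges to $(\mathbb Ee^{\lambda s(X,\theta)})^n$.

Signals that are i.i.d. from $r(\cdot\mid\theta_0)$ within each window are almost surely typical. Both properties follow from Borel–Cantelli, using exponential tails for the first and a fourth central moment of order $k^{-2}$ for the second. The second property extends to convergent sequences $(\lambda_k,\theta_k)$ whose limit has $|\lambda|<\alpha/4$, because the averages are convex in $\lambda$ and $s$ is uniformly Lipschitz in $\theta$.

A *probe* for $(h,r)$ is a sequence of histories, indexed by an infinite set of $k$'s, such that the $k$th history ends with window $k$ and the window signals are typical. The histories may belong to different types in one population, provided they share $(h,r)$.

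The probe is *at* $\theta$ if $\hat\theta_{t_k}\to\theta$. In that case (2) and Theorem 1 give

$$e_\tau-h(\theta,z_\tau)\to0\quad\text{uniformly over the dates }\tau\text{ in window }k.\tag{4}$$

Two probes *match* if they have the same indices and the same efforts in each window.

**Lemma 2.** *Suppose a probe for $(h,r)$ at an interior $\theta$ matches a probe for $(\tilde h,\tilde r)$ at an interior $\tilde\theta$. Then there are $\kappa,\tilde\kappa>0$ such that, for both $d=0$ and $d=1$, the random variables*

$$\kappa h_d'(\theta)\big[\ell_d(\theta,h_d(\theta))+s(X,\theta)\big]\quad\text{and}\quad\tilde\kappa\tilde h_d'(\tilde\theta)\big[\ell_d(\tilde\theta,\tilde h_d(\tilde\theta))+\tilde s(\tilde X,\tilde\theta)\big]$$

*have the same distribution under $\theta_0$.*

The constant $\kappa$ reflects the agent's remaining uncertainty. It is unknown, but it is the same in the two streaks.

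*Proof.* Write $t=t_k$. By Theorem 1 we can pass to a subsequence on which $tv_t\to\kappa\in(0,\infty)$, and likewise for the second probe.

For a date $t'$ in the window, let $G=L_{t'}-L_t$, $A=G'(m_t)$ and $w=\vartheta-m_t$. Then $A=O(k\log k)$ and $-Ck\le G''\le0$, so

$$\big|e^{G(\vartheta)-G(m_t)}-1-Aw\big|\le C(A^2+k)w^2e^{|Aw|}.$$

Since $A/\sqrt t\to0$, Bayes' rule and the density bound in Theorem 1 give

$$m_{t'}-m_t=\frac{\int we^{G(\vartheta)-G(m_t)}d\mu_t}{\int e^{G(\vartheta)-G(m_t)}d\mu_t}=v_tA+O\big(k^2(\log k)^2t^{-3/2}\big)=v_tA+o(1/t).$$

Apply part 3 of Theorem 1 at both ends of a block $B=\{j,\dots,j+n-1\}$ in the streak of $d$'s. Expanding $h_d$ around $m_t$, we obtain

$$t(e_{j+n}-e_j)=tv_t\,h_d'(m_t)\sum_{\tau\in B}\big[\ell_d(m_t,e_\tau)+s(X_\tau,m_t)\big]+O(1).$$

For large $k$ the error is bounded by a constant that does not depend on $n$ or on the block.

Let $M_d$ and $\tilde M_d$ be the moment generating functions of the two variables in the lemma. Fix $\lambda$ in a sufficiently small neighborhood of zero, which can be chosen independently of $n$. By typicality and (4), every limit point of the average over blocks of $\exp(\lambda t(e_{j+n}-e_j))$ is within a factor $e^{C|\lambda|}$ of $M_d(\lambda)^n$.

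The probes match, so the same is true of $\tilde M_d(\lambda)^n$. Hence $n|\log M_d(\lambda)-\log\tilde M_d(\lambda)|\le2C|\lambda|$ for every $n$. The generating functions therefore agree near zero, and the distributions are equal. □

### *3.3. Recovering the Response Function*

Beliefs are unobserved, so we index them by the effort level $a=h_1(\theta)$. Put $g=h_0\circ h_1^{-1}$ and

$$W(p,a)=-\frac{\ell_0(\theta,g(a))+s^*(p,\theta)}{\ell_1(\theta,a)-\ell_0(\theta,g(a))},\qquad\theta=h_1^{-1}(a).$$

This is the weight on success that would exactly offset a hidden signal of rank $p$. It need not lie in $[0,1]$. For arbitrary $\theta$ and $a$, define

$$\sigma(p,\theta,a)=-W(p,a)\ell_1(\theta,a)-(1-W(p,a))\ell_0(\theta,g(a)).$$

The function $\sigma$ depends on the type only through $W$ and $g$, and

$$s^*(p,\theta)=\sigma(p,\theta,h_1(\theta)).\tag{5}$$

**Lemma 3.** *Let $I\subset\Theta$ be an open interval containing $\theta_0$. Suppose that for every $\theta\in I$ some probe for $(h,r)$ at $\theta$ matches a probe for $(\tilde h,\tilde r)$. Then $h=\tilde h$ on $I$, and $s^*(p,\cdot)=\tilde s^*(p,\cdot)$ on $I$ for almost every $p$. Without Information (c), it remains true that $h_\theta(\theta_0,\cdot)=\tilde h_\theta(\theta_0,\cdot)$.*

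*Proof.* *Step 1: the functions $g$ and $W$ agree.* Let $Y=h_1(I)$, and take $a=h_1(\theta)\in Y$. Along a subsequence the matching probe is at some $\tilde\theta$. By (4), $h(\theta,\cdot)=\tilde h(\tilde\theta,\cdot)$. Thus the open interval $Y$ is contained in $\tilde h_1(\Theta)$, so $\tilde\theta$ is interior. Moreover

$$h(h_1^{-1}(a),z)=\tilde h(\tilde h_1^{-1}(a),z)\qquad\text{for all }a\in Y\text{ and all }z.\tag{6}$$

In particular $g=\tilde g$ on $Y$, and so $h_0'(\theta)/h_1'(\theta)=\tilde h_0'(\tilde\theta)/\tilde h_1'(\tilde\theta)$.

Abbreviate $\ell_d(\theta,h_d(\theta))$ by $\ell_d$, and its counterpart for the second probe by $\tilde\ell_d$. Lemma 2 now gives a single $\chi>0$ such that $\chi(\ell_d+s)$ and $\tilde\ell_d+\tilde s$ have the same distribution for both values of $d$. Subtracting means gives $\chi(\ell_1-\ell_0)=\tilde\ell_1-\tilde\ell_0$. Hence $W(\cdot,a)$ and $\tilde W(\cdot,a)$ have the same distribution.

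By Information (c), both are nonincreasing in $p$, so they agree almost everywhere. By continuity in $a$, one null set serves for all $a\in Y$. Thus $\sigma=\tilde\sigma$ for $a\in Y$.

*Step 2: the initial conditions agree.* Let $a_0=h_1(\theta_0)$. Since $\bar s(\theta_0)=0$, we have $\int W(p,a_0)dp\in(0,1)$. Therefore $\theta\mapsto\int\sigma(p,\theta,a_0)dp$ is strictly increasing, and it vanishes at $\theta_0$.

At $\tilde\theta=\tilde h_1^{-1}(a_0)$ this function equals $\mathbb E\tilde s(\tilde X,\tilde\theta)$, by (5). That expectation is nonpositive if $\tilde\theta>\theta_0$ and nonnegative if $\tilde\theta<\theta_0$. Hence $\tilde\theta=\theta_0$.

*Step 3: an equation for the response.* Differentiate $\int\Lambda(p,\theta)dp=1$ twice, using (5). This gives $\int\Lambda\sigma\,dp=0$ and

$$\int\Lambda(\sigma^2+\sigma_\theta)\,dp+h_1'(\theta)\int\Lambda\sigma_a\,dp=0,$$

where $\sigma$ and its derivatives are evaluated at $(p,\theta,h_1(\theta))$.

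The first identity says that $\bar w=\int\Lambda W\,dp$ equals $-\ell_0/(\ell_1-\ell_0)\in(0,1)$. Consequently

$$\int\Lambda\sigma_\theta\,dp=-\bar w\,\partial_\theta\ell_1-(1-\bar w)\,\partial_\theta\ell_0\ge c.$$

Since $0<h_1'\le C$, it follows that $\int\Lambda\sigma_a\,dp\le-c$. We may therefore write

$$h_1'(\theta)=-\frac{\int\Lambda(\sigma^2+\sigma_\theta)\,dp}{\int\Lambda\sigma_a\,dp},\qquad\Lambda(p,\theta)=\exp\int_{\theta_0}^\theta\sigma(p,\vartheta,h_1(\vartheta))\,d\vartheta.\tag{7}$$

The function $\tilde h_1$ satisfies the same equation as long as it stays in $Y$.

*Step 4: uniqueness.* Suppose $h_1=\tilde h_1$ on $[\theta_0,\theta_1]\subset I$. By Step 2 this holds for $\theta_1=\theta_0$. For $\theta$ slightly above $\theta_1$, both functions map $[\theta_0,\theta]$ into a fixed compact subinterval of $Y$. Put

$$\gamma(\theta)=\max_{[\theta_0,\theta]}|h_1-\tilde h_1|,\qquad N(p)=1+|\sigma(p,\theta_0,a_0)|.$$

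By Information (b), $W$ and its first two derivatives in $a$ are bounded by $CN(p)$. So $\sigma$, $\sigma_\theta$ and $\sigma_a$ are bounded by $CN(p)$, and are Lipschitz in $a$ with constant $CN(p)$. It follows that

$$|\Lambda-\tilde\Lambda|\le CN(\Lambda+\tilde\Lambda)\gamma(\theta).$$

The numerators in (7) for the two functions therefore differ by at most $C\gamma(\theta)\int N^3(\Lambda+\tilde\Lambda)dp$, and so do the denominators. This integral is locally bounded by (1), and the denominators are bounded away from zero. Thus $|h_1'(\theta)-\tilde h_1'(\theta)|\le C\gamma(\theta)$.

Integrating gives $\gamma(\theta)\le C(\theta-\theta_1)\gamma(\theta)$, so $\gamma$ vanishes just above $\theta_1$. By continuity, agreement extends to the upper end of $I$. The argument below $\theta_0$ is the same. Equations (5) and (6) now give the main claim.

Finally, Step 2, and equation (7) at $\theta=\theta_0$, use only the distribution of $W(\cdot,a)$ for each $a$. Indeed $\Lambda=1$ at $\theta_0$, and $\int\sigma_a\,dp=\partial_a\int\sigma\,dp$. So $h_1'(\theta_0)=\tilde h_1'(\theta_0)$ without Information (c), and (6) extends this to every state. □

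### *3.4. Heterogeneous Agents*

It remains to construct probes. With unrestricted heterogeneity we cannot compare one agent who holds a high belief with another who holds a low one. We therefore use a schedule that takes each agent through her entire reachable interval.

**Lemma 4.** *There is a deterministic sequence of treatments, containing window $k$ for all large $k$, with the following property. If it is imposed on any type, then almost surely every $\theta\in R$ is a limit point of $(\hat\theta_{t_k})$.*

*Proof.* Call the dates $t_k\le t<t_{k+1}$ round $k$. Start the round with window $k$. If $j!\le k<(j+1)!$, fill the rest of the round with successes when $j$ is even and with failures when $j$ is odd. Fill the finitely many rounds that are too short arbitrarily.

Round $k$ has about $5k^4$ periods, of which $O(k)$ are in the window. Almost surely, $|s(X_\tau,\theta_0)|=O(\log k)$ throughout the round, and the round's average of $s(X_\tau,\theta)$ converges to $\bar s(\theta)$ uniformly in $\theta$. These facts follow from Borel–Cantelli and the Lipschitz bound on $s$.

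By (2), $\hat\theta_t$ moves by $o(1)$ during the round. So in a round filled with successes, Theorem 1 gives

$$(L_{t_{k+1}}-L_{t_k})'(\hat\theta_{t_k})=(t_{k+1}-t_k)\big[b_1(\hat\theta_{t_k})+o(1)\big].$$

Fix $\theta^*\in R$ above $\theta_0$. If $\hat\theta_{t_k}\in[\theta_0,\theta^*]$, then $L_{t_k}'(\hat\theta_{t_k})=0$ and $b_1(\hat\theta_{t_k})\ge c$. Since $|L_{t_{k+1}}''|\le Ck^5$, for large $k$ the maximizer rises by at least $c/k$ in that round.

Now take $j$ even and $Mj!\le k<(j+1)!$. The fraction of failures before $t_k$ is at most $M^{-5}+o(1)$, and the average of $s(X_\tau,\theta_0)$ is $o(1)$. For a sufficiently large constant $M$ and all large $j$, it follows that $L_{t_k}'(\theta_0)>0$, so $\hat\theta_{t_k}>\theta_0$.

The sum of $1/k$ over this range diverges with $j$. Hence $\hat\theta_{t_k}>\theta^*$ infinitely often. Symmetrically, $\hat\theta_{t_k}$ falls infinitely often below each point of $R$ that is less than $\theta_0$. Its steps tend to zero, so every point of $R$ is a limit point. □

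We use Lusin's separation theorem (Kechris [13], Theorem 14.7): two disjoint subsets of a Polish space that are Borel images of standard Borel spaces can be separated by a Borel set.

*Proof of Theorem 2.* Take two populations with the same data distribution.

*Parts 1 and 3.* Impose the sequence of Lemma 4. By Lemma 1, the effort path has the same distribution in both populations. In each population choose a probability-one Borel set of pairs (type, signal path) for which the windows are typical and the conclusion of Lemma 4 holds. Call these pairs good.

Suppose two good pairs, from either population, produce the same effort path. Their histories supply the matching probes required by Lemma 3 with $I=R$. So their response functions and the functions $s^*$ agree on $R$. Their functions $b_d$ then agree on $R$, which gives $R\subset\tilde R$. By symmetry $R=\tilde R$.

Let $\Phi$ denote the object in part 1. It is encoded by countably many numbers: the endpoints of $R$, and the values of $h(\theta,z)$ and $\int_0^p s^*(p',\theta)dp'$ at rational $\theta\in R$ and rational $p$.

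For any Borel set $B$, we have shown that the effort paths of good pairs with $\Phi\in B$ are disjoint from those of good pairs with $\Phi\notin B$. Separate them by a Borel set containing the former. In each population, the probability of that set is the probability that $\Phi\in B$. This proves part 1. Taking $\Phi=h_\theta(\theta_0,\cdot)$ proves part 3, since Information (c) was used only in Step 1 of Lemma 3.

*Part 2.* By Lemma 1, the vector $h(\theta_0,\cdot)$ has the same distribution in both populations, and so do the data conditional on almost every value of it. After conditioning, we may assume that all agents in the first population share $(h,r)$ and all those in the second share $(\tilde h,\tilde r)$.

Fix an interior $\theta$, and consider the event

$$\mathcal A_k=\{|e_{t_k}-h(\theta,z_{t_k})|\le1/k\}.$$

For large $k$, part 4 of Theorem 1 shows that this event has positive probability in the first population under regime $\theta$. Finite histories have mutually absolutely continuous distributions under $\theta$ and $\theta_0$, so it also has positive probability under $\theta_0$.

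Assign treatments in the usual way before $t_k$, impose window $k$, and condition on $\mathcal A_k$. Draw one such history independently for each large $k$. The event $\mathcal A_k$ is determined before the window's signals arrive, so in either population the draws almost surely form a probe. In the first population this probe is at $\theta$, because $h_\theta\ge c$.

By Lemma 1, the sequence of window efforts has the same distribution in both populations. Some probe at $\theta$ from the first must therefore match a probe from the second. Otherwise the separation theorem would give a Borel set with probability one in one population and zero in the other. Lemma 3 now applies with $I$ the interior of $\Theta$, and continuity covers the endpoints. □

### *3.5. Marginal Effects from Ordinary Histories*

Theorem 2 uses long streaks, which are rare. For marginal effects there is a formula that uses only ordinary fluctuations.

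Fix a state $z$ and divide $5T$ periods into five consecutive blocks of length $T$, numbered $0$ to $4$. Let $\bar y_j$ and $\bar D_j$ be the agent's averages over the dates $t>K$ in block $j$ with $z_t=z$, set to zero if there are none. Measure her early luck by

$$Z=\frac{\bar D_0-q(\theta_0,\bar y_0)}{q_\theta(\theta_0,\bar y_0)},$$

where $\bar y_0$ is replaced by the nearest point of $\mathcal E$.

Let $\nu$ be her stationary distribution of states under $\theta_0$. Her marginal incentive effect and her total Fisher information per period are

$$\beta=h_\theta(\theta_0,z),\qquad J=\mathbb Es_0^2+\sum_{z'}\nu(z')\,\frac{q_\theta^2}{q(1-q)}\big(\theta_0,h(\theta_0,z')\big).$$

**Theorem 3.** *Suppose the three assumptions hold, except possibly Information (c). Suppose also that the errors are i.i.d. with a finite fourth moment. Then, with expectations taken over the population,*

$$\lim_{T\to\infty}\frac{\mathbb E[(\bar y_1-\bar y_4)(\bar y_2-\bar y_3)]}{\mathbb E[Z(\bar y_2-\bar y_3)]}=\frac{\mathbb E[\beta^2/J]}{\mathbb E[\beta/J]}.$$

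The left side regresses a change in effort on luck, using another change in effort as the instrument. The right side is an average of the $\beta$'s with positive weights $\beta/J$. If $\beta$ is common it equals $\beta$, however information varies across agents. The covariance calculation behind this is a version of the lemma of Hausman [10] on efficient estimators.

*Proof.* Fix a type. Put $S_t=L_t'(\theta_0)$, $H_t=-L_t''(\theta_0)$ and $w=\theta-\theta_0$. Let $\psi$ be the quadratic that vanishes at the endpoints of $\Theta$ and equals one at $\theta_0$. Integrating $(\psi\pi e^{L_t})'$ gives $\int\psi L_t'\,d\mu_t=O(1)$. Also

$$\psi L_t'=S_t-H_tw+O(|S_tw|+tw^2),\qquad\int w^2d\mu_t\le C(1/t+S_t^2/t^2).$$

Hence $m_t-\theta_0=S_t/H_t+O(1/t+S_t^2/t^2)$. At dates with $z_t=z$, Theorem 1 then gives

$$e_t-h(\theta_0,z)=\beta S_t/H_t+O(1/t+S_t^2/t^2).\tag{8}$$

The transition probabilities of $z_t$ converge almost surely to those of an irreducible chain. By the martingale law of large numbers, every limit point of the state frequencies is invariant for that chain, so the frequencies converge to $\nu$. By the information equality, both $H_t/t$ and the predictable variance of $S_t$ divided by $t$ converge to $J$.

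Let $F_t=\sum_{\tau<t}1\{z_\tau=z\}(D_\tau-q(\theta_0,e_\tau))$. Its predictable covariance with $S_t$, divided by $t$, converges to $\nu(z)q_\theta$. Here and below, derivatives of $q$ are evaluated at $(\theta_0,h(\theta_0,z))$.

A martingale whose increments have bounded fourth moments, and whose predictable covariance per period converges to a constant matrix, converges after diffusive scaling to Brownian motion (Hall and Heyde [9]). So $(S_{\lceil uT\rceil},F_{\lceil uT\rceil})/\sqrt T$ converges to a Brownian motion $(B(u),B^*(u))$.

Put $\zeta(u)=B(u)/(Ju)$. By (8) and the convergence of state frequencies, we have jointly in distribution

$$\sqrt T\big(\bar y_j-h(\theta_0,z)\big)\to\beta\int_j^{j+1}\zeta(u)\,du+\eta_j\quad(j\ge1),\qquad\sqrt T\,Z\to\frac{B^*(1)}{\nu(z)q_\theta}-\frac{q_e}{q_\theta}\eta_0.$$

The $\eta_j$ are the limits of the scaled error averages. They have mean zero and are independent of each other and of $(B,B^*)$. For the second limit, expand $q$ in effort and use the fact that the average of $(e_t-h(\theta_0,z_t))^2$ in block $0$ is $O_p(\log T/T)$.

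The scaled variables have fourth moments bounded uniformly over types and $T$. This follows from part 4 of Theorem 1, the fourth moment bounds for $F_t$ and the errors, and the exponentially small probability that a block contains fewer than $cT$ visits to $z$. Second moments therefore converge, and we may integrate them over types.

For $u,u'\ge1$,

$$\operatorname{Cov}(\zeta(u),\zeta(u'))=\frac1{J\max(u,u')},\qquad\operatorname{Cov}\Big(\frac{B^*(1)}{\nu(z)q_\theta},\zeta(u)\Big)=\frac1{Ju}.$$

In particular, block $4$ has the same limiting covariance with blocks $2$ and $3$, so it drops out. Since $\int_2^3du/u-\int_3^4du/u=\log(9/8)$, the numerator multiplied by $T$ converges to $\log(9/8)\,\mathbb E[\beta^2/J]$. The denominator multiplied by $T$ converges to $\log(9/8)\,\mathbb E[\beta/J]>0$. □

## 4. Applications

### *4.1. Threats*

Fudenberg and Levine argue that the comparison of bombed and unbombed hamlets in Dell and Querubin [5] does not show whether the threat of bombing induced compliance. With their assignment rule, the effect of tying punishment to effort is $h(\theta_0,z)-h(0,z)$, since $\theta=0$ makes punishment indiscriminate.

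Consider a repeated version of their linear-quadratic model, with effort bounded away from zero, costs determined by type and recent treatments, and smooth priors in place of two-point priors. Then $h$ is affine in $\theta$. Theorem 2 identifies the joint distribution of the threat effect and the preference effect, for any hidden signals that satisfy our assumptions. Part 2 gives the same conclusion for nonlinear responses, under its restriction on heterogeneity. This describes what repeated observations can reveal in principle. We do not claim that the Vietnam data suffice.

### *4.2. Enforcement*

Routine enforcement generates longer panels, such as the driving histories in Dušek and Traxler [6]. Drivers also hear about other people's tickets, and equation (7) shows how this matters. If there is no preference effect, then $g(a)=a$ and $\sigma=q_\theta(q-W)/(q(1-q))$. At the status quo, (7) becomes

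$$h'(\theta_0)=\frac{q_\theta}{\partial_a\mathbb EW-q_e}\left(1+\frac{\operatorname{Var}W}{q(1-q)}\right).$$

An analyst who ignored hidden signals would treat $W$ as nonrandom and report only the first factor. The second factor is the ratio of the agent's total Fisher information to the information in her own treatments. If nine tenths of her information is hidden, that analyst understates the incentive effect by a factor of ten.

## 5. Discussion

### *5.1. Finite Panels*

The infinite horizon in Theorem 2 cannot be replaced by a finite one.

**Theorem 4.** *Suppose the assignment rule is affine in $\theta$. For every $T$ there are two single-type populations that satisfy the assumptions, generate the same data through date $T$, and have different marginal incentive effects.*

*Proof.* Take $\delta=0$, a uniform prior, uninformative hidden signals and $U=e\varphi(\theta)-e^2/2$. Let $\varphi$ be affine and increasing, with values in the interior of $\mathcal E$. Then $h=\varphi$ and $e_t=\int\varphi\,d\mu_t$.

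Choose a polynomial $P$ with $P'(\theta_0)\ne0$ that is orthogonal on $\Theta$ to all polynomials of degree less than $T$. One exists because $P\mapsto P'(\theta_0)$ is unbounded in $L^2$, and so is not a linear combination of finitely many moments. Replace $\varphi$ by $\varphi+\eta P$, with $\eta>0$ small enough to preserve the assumptions.

At every date $t\le T$ the likelihood is a polynomial in $\theta$ of degree less than $T$. By induction on $t$, the two types choose the same effort after every history through date $T$. □

### *5.2. Scope*

Theorem 2 is a statement about identification. We give no rate for estimating the response to distant regimes, and the rarity of the relevant histories suggests that such estimation is hard.

The policy has one dimension, and only regimes that agents consider possible are covered. Hidden signals must be stationary and unaffected by the agent's own effort. Apart from fixed characteristics and recent treatments, we exclude unobserved shocks to the cost of effort, although outcomes may contain serially correlated noise. Agents must also understand their signals correctly, since this is what gives the likelihood ratio mean one in Lemma 3. Their priors need not be correct or common.

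## 6. Conclusion

Learning makes treatment effects hard to interpret, and hidden learning can leave even the full set of average effects uninformative about the size of the response to policy. Under our assumptions the joint distribution of behavior over time resolves the problem. Luck leads some agents to act as if a different regime were in force, and Bayes' rule restricts their fluctuations enough to reveal which regime that is.
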